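# A Short Proof of the Minimax Efficiency of Local Polynomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Gasser, Gijbels, Brockmann and Engel bounded the asymptotic minimax efficiency of local polynomial fits with Epanechnikov weights, at an interior point and over Taylor classes. They treated univariate fits of degree $p$ for the $\nu$th derivative, with $p-\nu$ odd, and multivariate local linear fits. We prove their bounds, with the same constants, by one short argument. It rests on a sign lemma obtained by integrating two polynomials against the equivalent kernel. The comparison with linear estimators is self-contained. The comparison with all estimators requires a model that admits Gaussian errors, and quotes one inequality for a bounded normal mean. The sign lemma also gives a direct proof that the Epanechnikov weight is optimal among symmetric weights.

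**Key words.** Equivalent kernel, Epanechnikov weight, local polynomials, minimax risk.

**Abbreviated title.** Minimax efficiency of local polynomials.

**AMS subject classification.** Primary 62G08. Secondary 62C20.

## 1 Introduction

A local polynomial fit is a useful default only if little can be gained by replacing it with another estimator. Minimax efficiency measures that possible gain.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. Write $f$ for the density of $X$, and put
$$m(x)=E(Y\mid X=x),\qquad \sigma^2(x)=\operatorname{Var}(Y\mid X=x).$$
We estimate $m$, or one of its derivatives, at an interior point, taken to be $0$.

Fan (1993) showed that the univariate local linear fit is asymptotically minimax among linear estimators over a Taylor class. Fan, Gasser, Gijbels, Brockmann and Engel (1995), henceforth FGGBE, obtained efficiency bounds for higher degrees, derivatives and several dimensions. These bounds, their Theorems 3–6, are the main result of that paper. For related work see Sacks and Ylvisaker (1978) and Armstrong and Kolesár (2020) on optimal linear estimators, and Cheng, Fan and Marron (1997) on endpoints.

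The proof in FGGBE has four ingredients:

1. the optimal kernels of Gasser, Müller and Mammitzsch (1985), identified through a theorem of Granovsky and Müller (1991);
2. results on the zeros of these kernels;
3. closed formulae for their coefficients, moments and norms;
4. a transfer theorem of Fan (1993) for the modulus of continuity, applied separately in one and in several dimensions.

We need none of these. The first two are replaced by Lemma 1, which takes a few lines. The last two are avoided by a choice of scale, at which the lower bound becomes the expression "squared bias plus variance" whose minimum defines the desired constant. Nothing has to be evaluated, and all dimensions are handled together.

Several ideas are inherited. FGGBE already use the rescaled kernel as a test function, and (2.2) below is their Lemma 2. Restriction to a one-dimensional subfamily is the method of Ibragimov and Khas'minskii (1985) and Donoho and Liu (1991). Its direct form for linear estimators, inequality (A.4), is also known; compare Fan (1992) and Cheng, Fan and Marron (1997). The count of sign changes contained in Lemma 1 is due to Müller (1985). Our contribution is the proof of Lemma 1 and the shorter route from it to the theorems.

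Section 2 presents the sign lemma and its consequences. Section 3 gives the multivariate counterpart, and Section 4 states the minimax theorems. Proofs are in the Appendix. The minimax theorems use only A.1 and A.3.

## 2 The Epanechnikov weight in one dimension

Fix $0\le\nu<p$ with $p-\nu$ odd, and put $k=p+1$. Let $\mathcal P_p$ be the polynomials of degree at most $p$, and write $Dg=g^{(\nu)}(0)$. A function has *parity $\nu$* if $g(-t)=(-1)^\nu g(t)$.

A *kernel of order $(\nu,k)$* is a function $L$ of parity $\nu$ such that $\int(1+|t|^k)|L|<\infty$ and
$$\int \pi L=D\pi\qquad\text{for all }\pi\in\mathcal P_p. \tag{2.1}$$
We write $\mu(L)=\int t^kL$ and $V(L)=\int L^2$.

A *symmetric weight* is an even function $K\ge0$ with $0<\int(1+t^{2p})K<\infty$. Its moment matrix is positive definite, so exactly one $q\in\mathcal P_p$ makes $L=qK$ satisfy (2.1). This $L$ is the *equivalent kernel* of $K$; it is $\nu!K_\nu^*$ in the notation of FGGBE. By uniqueness $q$ has parity $\nu$, and hence degree at most $k-2$. Clearly $qL\ge0$.

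**Lemma 1.** *Let $L$ be a kernel of order $(\nu,k)$ that vanishes almost everywhere outside $(-a,a)$, where $a\le\infty$. Suppose that $qL\ge0$ for a nonzero polynomial $q$ of parity $\nu$ and degree at most $k-2$. Then $q$ has degree $k-2$ and all its zeros lie in $(-a,a)$. Moreover $\mu(L)\ne0$, and the leading coefficient of $q$ has the sign of $\mu(L)$.*

Let $L_0=q_0K_0$ be the equivalent kernel of the Epanechnikov weight $K_0(t)=(1-t^2)_+$. Constant factors in a weight are immaterial. Put $\mu=\mu(L_0)$ and $V=V(L_0)$, and write
$$L_0(t)=Q(t)+\lambda t^k\quad\text{for }|t|\le1,\qquad Q\in\mathcal P_p .$$
The kernel $L_0$ is the only kernel of order $(\nu,k)$ supported on $[-1,1]$ that is a polynomial of degree at most $k$ there and vanishes at $\pm1$. Up to the sign $(-1)^\nu$, it is therefore the kernel $K^{\rm opt}_{\nu,p}$ of FGGBE.

**Lemma 2.** *We have $\lambda\mu<0$, and*
$$|L_0(t)-Q(t)|\le|\lambda|\,|t|^k\quad\text{for all }t, \tag{2.2}$$
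$$DL_0=V+|\lambda\mu|. \tag{2.3}$$

The minimax theorems need nothing else about $L_0$. However, Lemma 1 also gives the optimality of $K_0$. At the best bandwidth, the asymptotic mean squared error depends on the weight through
$$T(L)=|\mu(L)|^{2\nu+1}V(L)^{k-\nu}.$$

**Theorem 1.** *If $L$ is the equivalent kernel of a symmetric weight, then $T(L)\ge T(L_0)$. Among symmetric weights supported on $[-1,1]$, the uniform weight minimizes $V(L)$.*

FGGBE deduce the first assertion from the variational theory of Granovsky and Müller (1991); see Berlinet (1993) for a reproducing kernel approach to such questions. Our proof is also variational, but it is self-contained. We do not consider competing kernels without parity.

**Remark.** Theorem 1 of FGGBE does not mention symmetry, but some such restriction is needed. Take $p=1$, $\nu=0$ and $K$ uniform on $[1-\sqrt3,1+\sqrt3]$. The first three moments of $K$ are $1,2,4$, so the equivalent kernel is $(2-t)K(t)$. Its second moment is zero, and $T=0$.

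## 3 The local linear fit in several dimensions

For general $d$ we take $p=1$, $\nu=0$ and $k=2$, and we read $t^k$ as $|t|^2$. Let $S_d$ be the surface area of the unit sphere. The spherical weight $K_0(t)=(1-|t|^2)_+$ has equivalent kernel
$$L_0=c_dK_0,\qquad c_d=\frac{d(d+2)}{2S_d},$$
and integration in polar coordinates gives
$$\mu=\frac d{d+4},\qquad V=c_d(1-\mu). \tag{3.1}$$
Here $q_0=Q=c_d$ and $\lambda=-c_d$, so (2.2) and (2.3) hold by inspection.

## 4 Minimax efficiency

Throughout, $f$ and $\sigma$ are fixed and satisfy the following condition.

**Condition A.** Both $f$ and $\sigma^2$ are continuous and positive at $0$.

In the setting of Section 2 or Section 3, let $T_pm$ be the Taylor polynomial of $m$ at $0$ of degree $p$. For $M>0$ consider the class
$$\mathcal C=\{m:\ |m(x)-T_pm(x)|\le M|x|^k\ \text{ for all }x\}.$$
The maximal risk of an estimator $\hat S$ of $Dm$ is
$$\mathcal R(\hat S)=\sup_{m\in\mathcal C}E\{(\hat S-Dm)^2\mid X_1,\dots,X_n\}.$$
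Let $R$ be its infimum over all estimators. Let $R_L$ be its infimum over linear estimators $\sum w_iY_i$, whose weights depend only on the design.

Lower bounds for $R$ need a further condition.

**Condition G.** Given the design, the errors $Y_i-m(X_i)$ are Gaussian. Alternatively, the supremum in $\mathcal R$ also runs over a family of error laws, with mean zero and variance $\sigma^2(\cdot)$, that includes the Gaussian one.

This condition is implicit in FGGBE, whose lower bound comes from a Gaussian submodel. For other fixed error laws, nonlinear estimators can do better; see Young, Shah and Samworth (2026).

Put
$$\varepsilon_n=\frac{\sigma^2(0)}{nf(0)},\qquad r=\frac{2(k-\nu)}{2k+d},\qquad s=1-r,\qquad \bar\mu=\int|t|^k|L_0|,$$
and define
$$\Phi_h(z)=M^2z^2h^{2(k-\nu)}+\varepsilon_nVh^{-(2\nu+d)}.$$
By the weighted arithmetic–geometric mean inequality,
$$\min_{h>0}\Phi_h(z)=r^{-r}s^{-s}(M|z|)^{2s}(\varepsilon_nV)^r. \tag{4.1}$$
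Let
$$b_n=\min_h\Phi_h(\mu),\qquad B_n=\min_h\Phi_h(\bar\mu).$$
Let $\hat m$ be the local polynomial estimator of $Dm$ of degree $p$, with weight $K_0$ and the bandwidth that minimizes $\Phi_h(\bar\mu)$.

### 4.1 Derivatives in one dimension

Take $d=1$ and $M=C/(p+1)!$. Then $b_n$, $B_n$ and the bandwidth of $\hat m$ are the quantities $b_{\nu,p}$, $B_{\nu,p}$ and (4.10) of FGGBE.

**Theorem 2.** *Let $0\le\nu<p$ with $p-\nu$ odd. Under Condition A,*
$$b_n\{1+o_P(1)\}\le R_L\le\mathcal R(\hat m)\le B_n\{1+o_P(1)\}. \tag{4.2}$$
*If Condition G also holds, then*
$$\tfrac45\,b_n\{1+o_P(1)\}\le R\le R_L. \tag{4.3}$$

Put $\theta^2=b_n/B_n=(|\mu|/\bar\mu)^{2s}$. Dividing the bounds gives
$$\frac{R_L}{\mathcal R(\hat m)}\ge\theta^2+o_P(1),\qquad\text{and under Condition G}\qquad \frac{R}{\mathcal R(\hat m)}\ge\tfrac45\theta^2+o_P(1).$$
Since $4/5>0.894^2$, this contains Theorems 3, 4 and 5 of FGGBE. For $(p,\nu)=(1,0)$ or $(2,1)$, the polynomial $q_0$ is a multiple of $t^\nu$. Then $t^kL_0$ has constant sign and $\theta=1$.

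### 4.2 The regression function in several dimensions

For a positive definite matrix $C$, replace $\mathcal C$ by
$$\mathcal C_2=\{m:\ |m(x)-m(0)-\nabla m(0)^Tx|\le\tfrac12x^TCx\ \text{ for all }x\}.$$
The substitution $x\mapsto C^{1/2}x$ turns this class into $\mathcal C$ with $M=1/2$, and turns $f(0)$ into $f(0)|C|^{-1/2}$. Let $\hat m$ be the estimator above, computed in the new coordinates.

**Theorem 3.** *Under Condition A, both $R_L$ and $\mathcal R(\hat m)$ equal $r_d\{1+o_P(1)\}$, where*
$$r_d=\frac d4\Big\{\frac{2(d+2)}{S_d}\Big\}^{4/(d+4)}(d+4)^{-d/(d+4)}\Big\{\frac{\sigma^4(0)|C|}{n^2f^2(0)}\Big\}^{2/(d+4)}.$$
*If Condition G also holds, then $\frac45r_d\{1+o_P(1)\}\le R\le R_L$.*

This is Theorem 6 of FGGBE.

The factor $4/5$ is the only quoted result in our proofs. It concerns a single normal observation, and the original proof depends on it as well.

**Bounded normal mean** (Donoho, Liu and MacGibbon, 1990). *If $Z\sim N(\xi,1)$, then for every $\tau>0$,*
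$$\inf_\delta\sup_{|\xi|\le\tau}E\{\delta(Z)-\xi\}^2\ge\frac45\,\frac{\tau^2}{1+\tau^2}. \tag{4.4}$$

We do not reprove (4.4), whose proof is partly numerical. It is not used for any statement about linear estimators.

## Appendix: Proofs

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Write $q=q_1q_2$, where $q_1=\sum c_jt^j$ carries exactly the zeros of $q$ in $(-a,a)$, and $q_2>0$ on $(-a,a)$. Then $q_1L\ge0$. Since $q_1$ has the form $ct^i\prod(t^2-z_l^2)$ with real $z_l$, its coefficients alternate in sign. In particular $c_\nu c_{\nu-2}\le0$, where $c_j=0$ for $j<0$. By (2.1),
$$0<\int q_1L=\nu!\,c_\nu,\qquad 0<\int t^2q_1L=\nu!\,c_{\nu-2}+c_{k-2}\,\mu(L).$$
The first inequality gives $c_{\nu-2}\le0$, and the second then gives $c_{k-2}\,\mu(L)>0$. Hence $q_1$ has degree $k-2$, and $q_2$ is a positive constant. □

**Proof of Lemma 2.** Apply Lemma 1 to $L_0$ and $q_0$, with $a=1$. It shows that $\lambda\mu<0$ and that
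$$Q(t)+\lambda t^k=(1-t^2)q_0(t)=\lambda t^k\prod_l(1-z_l^2/t^2),\qquad 0\le z_l\le1.$$
For $|t|>1$ the product lies in $[0,1]$ and $L_0(t)=0$, which gives (2.2). For $|t|\le1$, (2.2) is an equality. Finally, by (2.1),
$$V=\int L_0\,(Q+\lambda t^k)=DQ+\lambda\mu=DL_0-|\lambda\mu|.\qquad\square$$

### A.2 Proof of Theorem 1

Suppose first that $K$ is supported on $[-1,1]$. By (2.1), the equivalent kernel of the uniform weight is the orthogonal projection of $L$ onto $\mathcal P_p$ in $L^2[-1,1]$. This proves the second assertion.

For the first, we may assume $V(L)<\infty$, since $\mu(L)\neq0$. Let $\mathcal A$ be the set of square-integrable kernels satisfying the hypotheses of Lemma 1 with $a=\infty$. Let $\mathcal A_N$ consist of those supported on $[-N,N]$. Put
$$J(L)=V(L)+2|\mu(L)|,\qquad L^h(t)=h^{-\nu-1}L(t/h).$$
The set $\mathcal A$ is invariant under $L\mapsto L^h$, and
$$\min_hJ(L^h)=\text{const}\cdot T(L)^{1/(k+\nu+1)}.$$
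So it suffices to show that $J\ge J_0:=\min_hJ(L_0^h)$ on $\mathcal A$.

*Reduction to a minimizer.* Truncate $L\in\mathcal A$ to $[-N,N]$. Restore (2.1) by adding $\pi_N|L|$ on a fixed symmetric interval where $L\not\equiv0$, with $\pi_N\in\mathcal P_p$ of parity $\nu$. This is possible because the moment matrix of $|L|$ on that interval is invertible. As $N\to\infty$ we have $\pi_N\to0$, so eventually no sign changes, and the values of $J$ converge to $J(L)$. It therefore suffices to prove $J\ge J_0$ on $\mathcal A_N$ for large $N$.

The set $\mathcal A_N$ is weakly sequentially closed in $L^2[-N,N]$: normalize the polynomials $q$ and pass to a convergent subsequence. Also $J$ is coercive and weakly lower semicontinuous. Hence $J$ has a minimizer $L$ on $\mathcal A_N$. Put $E=\{L\ne0\}$ and $\kappa=\operatorname{sgn}\mu(L)$, which is nonzero by Lemma 1.

*First variation.* Let $G$ be the polynomial with leading term $-\kappa t^k$ such that $\int(L-G)\pi|L|=0$ for all $\pi\in\mathcal P_p$. By uniqueness it has parity $\nu$. Given $\psi\in L^2[-N,N]$ of parity $\nu$, choose $\pi\in\mathcal P_p$ so that $\phi=\psi+\pi|L|$ is orthogonal to $\mathcal P_p$. If $L+\delta\phi\in\mathcal A_N$ for small $\delta>0$, then differentiating $J$ gives
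$$0\le\int(L+\kappa t^k)\phi=\int(L-G)\phi=\int(L-G)\psi. \tag{A.1}$$
The choice $\psi=-|L|\operatorname{sgn}(L-G)$ changes no sign for small $\delta$. Thus $L=G$ almost everywhere on $E$.

*The support has no gaps.* Let $e=\operatorname{ess\,sup}E$. By Lemma 1, $\kappa L>0$ on $E$ near $e$, so $\kappa G(e)\ge0$. Since $\kappa G(t)\to-\infty$ as $t\to\infty$, the polynomial $G$ has zeros $\pm a$ with $a\ge e$. Then $\tilde q=G/(a^2-t^2)$ has parity $\nu$ and degree $k-2$, and $\tilde qG\ge0$ on $[-a,a]$.

Put $A=\{|t|\le\min(a,N)\}\setminus E$. The choice $\psi=G1_A$ is allowed in (A.1), with $\tilde q$ as the polynomial, and gives $\int_AG^2\le0$. Hence $L=G$ for $|t|\le\min(a,N)$, and $L=0$ elsewhere.

If $a\le N$, then $L=\tilde q\,(a^2-t^2)_+$. By uniqueness of equivalent kernels $L=L_0^a$, so $J(L)\ge J_0$. If $a>N$, then
$$J(L)\ge\int_{-N}^NG^2\ge\gamma N^{2k+1},$$
where $\gamma>0$ is the least value of $\int_{-1}^1P^2$ over monic polynomials $P$ of degree $k$. This exceeds $J_0$ for large $N$. □

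### A.3 Proofs of Theorems 2 and 3

We prove (4.2) and (4.3) in the settings of Sections 2 and 3 together. Both bandwidths below are of order $n^{-1/(2k+d)}$. Put $t_i=X_i/h$. For bounded measurable $u$ with compact support, Condition A and Chebyshev's inequality give
$$\frac1{nh^df(0)}\sum_iu(t_i)\ \xrightarrow{P}\ \int u. \tag{A.2}$$

#### A.3.1 Upper bound

Let $h$ minimize $\Phi_h(\bar\mu)$. By the normal equations, $\hat m=\sum w_iY_i$ with
$$w_i=\frac{q_n(t_i)K_0(t_i)}{nh^{d+\nu}f(0)},$$
where $q_n\in\mathcal P_p$ is determined by $\sum w_i\pi(X_i)=D\pi$ for all $\pi\in\mathcal P_p$. By (A.2), this linear system for $q_n$ converges to the invertible system (2.1) for $q_0$. Hence $q_n\to q_0$ in probability.

The weights reproduce $T_pm$ exactly, so only the Taylor remainder contributes to the bias. Using (A.2) again,
$$\mathcal R(\hat m)\le\Big(M\sum|w_i|\,|X_i|^k\Big)^2+\sum w_i^2\sigma^2(X_i)=\Phi_h(\bar\mu)\{1+o_P(1)\}=B_n\{1+o_P(1)\}.$$

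#### A.3.2 Lower bound

Choose $h$ and a test function $g$ by
$$h^{2k+d}=\frac{\varepsilon_n|\lambda|}{M^2|\mu|},\qquad g(x)=\frac{Mh^k}{|\lambda|}\,L_0(x/h).$$
By (2.2), $g\in\mathcal C$. Put $\beta=M|\mu|h^{k-\nu}$ and $I=V/|\lambda\mu|$. Then (2.3) says that $Dg=\beta(1+I)$. The choice of $h$ and (A.2) give
$$\beta^2I=\varepsilon_nVh^{-(2\nu+d)},\qquad I_n:=\sum_{|X_i|\le h}\frac{g(X_i)^2}{\sigma^2(X_i)}\ \xrightarrow{P}\ I.$$
Thus $\beta^2(1+I)=\Phi_h(\mu)\ge b_n$, and so
$$\frac{(Dg)^2}{1+I_n}=\beta^2(1+I)\{1+o_P(1)\}\ge b_n\{1+o_P(1)\}. \tag{A.3}$$

*Linear estimators.* For any weights $w_i$, the Cauchy–Schwarz inequality gives
$$(Dg)^2\le\Big[\Big\{Dg-\sum w_ig(X_i)\Big\}^2+\sum w_i^2\sigma^2(X_i)\Big](1+I_n). \tag{A.4}$$
The square bracket is the risk of $\sum w_iY_i$ at $m=g$. Hence $R_L\ge(Dg)^2/(1+I_n)$, and (A.3) completes the proof of (4.2).

*All estimators.* Take Gaussian errors and $m=\eta g$ with $|\eta|\le1$; these functions lie in $\mathcal C$. Given the design, and on the event $I_n>0$, the statistic
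$$Z=I_n^{-1/2}\sum_{|X_i|\le h}\frac{g(X_i)Y_i}{\sigma^2(X_i)}\sim N(\eta I_n^{1/2},1)$$
is sufficient for $\eta$. The target is $\eta\,Dg$. By the Rao–Blackwell inequality and (4.4) with $\tau^2=I_n$,
$$R\ge\frac{(Dg)^2}{I_n}\cdot\frac45\,\frac{I_n}{1+I_n}=\frac45\,\frac{(Dg)^2}{1+I_n}.$$
Together with (A.3), this proves (4.3) and Theorem 2.

In the setting of Theorem 3 we have $L_0\ge0$, so $\bar\mu=\mu$ and $b_n=B_n$. By (3.1), $\mu=s$ and $V=rc_d$. With $M=1/2$, formula (4.1) becomes
$$b_n=\Big(\frac s4\Big)^s\Big\{\frac{c_d\,\sigma^2(0)|C|^{1/2}}{nf(0)}\Big\}^r=r_d .\qquad\square$$
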